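\documentclass[12pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dd}{\mathbf{d}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{The $b$-symbol distance of constacyclic codes: generalized Hamming weights and a sharp Griesmer Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shi, Zhu and Helleseth proved that the minimum $b$-symbol distance $d_b$ of a cyclic $[n,k]_q$ code is at least its $b$-th generalized Hamming weight. For $k=tb$ they conjectured that $n\ge\sum_{i=0}^{t-1}\lceil d_b/q^{bi}\rceil$. We strengthen their theorem to a bound involving the whole weight hierarchy, and we disprove their conjecture. We then prove that it never fails by more than one: every constacyclic $[n,tb]_q$ code satisfies $n\ge\sum_{i=0}^{t-1}\lceil d_b/q^{bi}\rceil-1$. Over every finite field, cyclic codes attain this bound for suitable $b$ and all large $t$. If $\gcd(b,q^b-1)=1$, the conjectured inequality itself holds once $t$ is large in terms of $q$ and $b$.
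\end{abstract}

\section{Introduction}
The generalized Hamming weights $\dd_r(C)$ of a linear code $C$ go back to Helleseth, Kl{\o}ve and Mykkeltveit \cite{HKM} and to Wei \cite{Wei}. The minimum $b$-symbol distance $d_b(C)$ comes from the work of Cassuto and Blaum \cite{CB} and of Yaakobi, Bruck and Siegel \cite{YBS} on channels that read several adjacent symbols at once. Shi, Zhu and Helleseth \cite{SZH} linked the two notions by proving that $d_b(C)\ge\dd_b(C)$ for every cyclic $[n,k]_q$ code and every $b\le k$. As a bound on $d_b(C)$ from the other side, they conjectured that a cyclic code of dimension $k=tb$ satisfies
\begin{equation}\label{conj}
 n\ge G(d_b(C)),\qquad\text{where}\quad G(d)=\sum_{i=0}^{t-1}\left\lceil\frac{d}{q^{bi}}\right\rceil .
\end{equation}

The closest later result is due to Luo, Ezerman, G\"uneri, Ling and \"Ozbudak \cite{LEGLO}. By concatenating with a simplex code, they showed that every linear code satisfies
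\begin{equation}\label{luo}
 n\ge\left\lceil\frac{q-1}{q^b-1}\sum_{i=0}^{k-1}\left\lceil\frac{q^{b-1}d_b(C)}{q^i}\right\rceil\right\rceil .
\end{equation}
This does not imply (\ref{conj}). If $d_b(C)\equiv1\pmod{q^{k-b}}$, the right-hand side of (\ref{luo}) is smaller than $G(d_b(C))$ by $\lfloor(t-1)(1-b(q-1)/(q^b-1))\rfloor$, which grows linearly in $t$ for $b\ge2$. Kurz \cite{Kurz} proved that, for given $q,k,b$, linear codes attain (\ref{luo}) for all sufficiently large distances. So this gap cannot be narrowed for linear codes in general.

In this paper we obtain the following results for constacyclic codes, with repeated roots allowed.
\begin{itemize}
\item For $1\le b\le k$, and with $\dd_0(C)=0$, we have (Theorem \ref{hier})
\[
 d_b(C)\ge\min_{\sigma\in\Z}\ \max_{0\le r\le k}\{\dd_r(C)+\sigma(b-r)\}.
\]
The term $r=b$ is the bound of \cite{SZH}.
\item If $b\ge2$ and $k=tb$, then $n\ge G(d_b(C))-1$ (Theorem \ref{main}).
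\item The term $-1$ cannot be removed, so (\ref{conj}) is false. One counterexample is a ternary cyclic $[1573,8]$ code with $b=2$ (Example \ref{ex}). Cyclic counterexamples exist for all large $t$ if $\gcd(b,q-1)>1$, and also if $q=2$ and $18\mid b$ (Theorem \ref{counter}).
\item If $\gcd(b,q^b-1)=1$, then (\ref{conj}) holds for all $t\ge t_0(q,b)$ (Theorem \ref{larget}).
\end{itemize}
The first result has a short proof. The second takes most of the paper. We show that a code violating it would lie very close to the Plotkin Bound. Two second-moment estimates then determine enough of the structure of such a code to evaluate the Griesmer sum.

Section 2 fixes the notation and collects some averaging facts. Section 3 contains the bounds and the counterexamples, and Section 4 lists the questions that remain.

\section{Preliminaries}
The following notation is used everywhere.
\begin{itemize}
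\item $Q=q^b$ and $[j]=(q^j-1)/(q-1)$.
\item $C$ is a constacyclic $[n,k]$ code over $\F_q$, with $v=q^k$ and $L=(Q-1)n$.
\item Divisors of polynomials are monic, and $|e|=q^{\deg e}$ for $e\in\F_q[x]$.
\end{itemize}

\subsection{The two metrics}
The $i$-th \emph{window} of $c\in\F_q^n$ is $(c_i,\ldots,c_{i+b-1})$, with indices modulo $n$. Let $z(c)$ be the number of zero windows. The $b$-symbol weight of $c$ is $w_b(c)=n-z(c)$, and $d_b(C)$ is its minimum on $C\setminus\{0\}$. The $r$-th generalized Hamming weight $\dd_r(C)$ is the least size of the support of an $r$-dimensional subcode.

\subsection{Constacyclic codes}
Let $2\le b\le k$. Let $h$ be the generator polynomial of $C^\perp$ and put $R=\F_q[x]/(h)$. Then $\deg h=k$, we have $x^n\in\F_q^*$ in $R$, and $C$ is the space of linear forms $c:R\to\F_q$, with coordinates $c_i=c(x^i)$. The ring $R$ acts on $C$ by $(gc)(y)=c(gy)$. The group $H$ generated by $x$ and $\F_q^*$ preserves $w_b$.

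Let $W\subseteq R$ be the span of $1,x,\ldots,x^{b-1}$. Put $\mu(0)=0$ and $\mu(y)=|\{0\le i<n: y\in x^iW\}|$ for $y\ne0$. The $i$-th window of $c$ is zero exactly when $c(x^iW)=0$. Hence, for a nontrivial additive character $\psi$ of $\F_q$,
\begin{equation}\label{fourier}
 X(c):=L-Qw_b(c)=Qz(c)-n=\sum_{y\in R}\mu(y)\psi(c(y)).
\end{equation}
Note that $X(0)=L$ and $X\ge-n$. We put $\Delta=\max_{c\ne0}X(c)=L-Qd_b(C)$.

For $e\mid h$, the subcode $C_e=\{c:ec=0\}$ has dimension $\deg e$. For $e\ne1$ we use the following terms.
\begin{itemize}
\item $\Delta_e$ is the maximum of $X$ on $C_e\setminus\{0\}$, so $\Delta_e\le\Delta$. We call $e$ \emph{positive} if $\Delta_e>0$.
\item $n_e$ is the least $j\ge1$ such that $x^j$ is a constant modulo $e$. Thus $n_e\mid n$ and $|H|=(q-1)n_h$.
\end{itemize}
Up to scaling coordinates, $C_e$ is a repetition of a constacyclic code of length $n_e$, which we call its \emph{reduced code}. If $\deg e\ge b$, passing to the reduced code does not change $X/n$.

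An irreducible factor of $h$ is \emph{large} if its degree exceeds $b$, and \emph{small} otherwise. Let $h_0$ be the product of the small factors, with their multiplicities. Finally, put
\[
 \kappa=1+\frac{2}{[b]}\sum_{l=1}^{b-1}[l]\ \ge\ \frac{q+3}{q+1}.
\]
Equality holds for $b=2$, and $[b]\kappa=3(Q-1)-2b$ for $q=2$.

\begin{lemma}\label{basic}
Let $e,e'\ne1$ be divisors of $h$, and let $p$ be a large factor.
\begin{enumerate}
\item[(a)] If $\deg e\ge b$, then $X$ has sum zero on every coset of $C_e$. If $\deg e\le b$, then $X=-n$ on $C_e\setminus\{0\}$.
\item[(b)] We have $(q-1)n_e<|e|$ and $|e|/n_e\le v/n_h$. If $e$ is positive, then $\Delta\ge n/n_e$.
\item[(c)] If $\gcd(e,e')=1$ and $\deg e\ge b$, then
$\displaystyle\Delta_{ee'}\ge\frac{L}{(|e|-1)(\max\{|e'|,Q\}-1)}$.
\item[(d)] If $p$ is not positive, then $X=-L/(|p|-1)$ on $C_p\setminus\{0\}$.
\item[(e)] If $\deg e\ge2b$, the mean of $X$ over the words of $C_e$ that vanish on a given window is at least $(Q-1)\kappa n/n_e$.
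\item[(f)] If $p^2\mid h$, then $\Delta_{p^2}>(q-1)n/|p|$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Any $\deg e$ consecutive positions form an information set of $C_e$.

(b) The image of $H$ in $(R/eR)^*$ has order $(q-1)n_e$, and the kernel lies in $1+eR$, which has $v/|e|$ elements. The values of $X$ on $C_e$ are multiples of $n/n_e$.

(c) Sum $X(c+c')$ over the nonzero $c\in C_e$ and the nonzero $c'\in C_{e'}$. By (a), the result is $-\sum_{c'\ne0}X(c')=n(\min\{|e'|,Q\}-1)$. The stated bound is the average.

(d) Let $m=\deg p$ and $0\ne c\in C_p$. Since $n_p\mid[m]$, the number $[m]z(c)/n$ is an integer. It is at most $[m]/Q$, and hence at most $[m-b]$. This means that $X(c)\le-L/(|p|-1)$. By (a), the right-hand side is the mean of $X$ on $C_p\setminus\{0\}$.

(e) Pass to the reduced code and choose such a word uniformly. For $1\le l<b$, two windows share $l$ positions with the given one, and each of them vanishes with probability at least $q^l/Q$. Every other window vanishes with probability at least $1/Q$. So the mean is at least $Q-1+2\sum_{l<b}(q^l-1)=(Q-1)\kappa$.

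(f) Take $e=p^2$ and $m=\deg p$. Then $n_e\le q[m]<2|p|$, while the subcode in (e) has $|p|^2/Q\ge2|p|$ words. The zero word therefore contributes at most $L/n_e$ to the mean. Hence $\Delta_e\ge(Q-1)(\kappa-1)n/n_e\ge2(q-1)n/n_e>(q-1)n/|p|$.
\end{proof}

\subsection{The Griesmer sum}\label{ssG}
Let $k=tb$ with $b,t\ge2$, and put
\[
 d=d_b(C),\qquad E=G(d)-n,\qquad D=n-\sum_{i=0}^{t-1}\frac d{Q^i}.
\]
The conjecture (\ref{conj}) says that $E\le0$. From $Qd=L-\Delta$ and Lemma \ref{basic}(a) we get
\begin{equation}\label{mass}
 v(Q-1)D=\Delta(v-1)+L=\sum_{c\ne0}(\Delta-X(c)).
\end{equation}
Since $\Delta<L$ and only $t-1$ terms of $G(d)$ are rounded, it follows that
\begin{equation}\label{DE}
 \Delta<(Q-1)D,\qquad 0\le D<t-1-E .
\end{equation}
The inequality $D\ge0$ is the Plotkin Bound, which also appears in \cite{SZH}. It gives $E\le t-2$.

\section{Bounds on the $b$-symbol distance of constacyclic codes}
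We first bound $d_b(C)$ from below. From Section \ref{ssP} on, we work in the setting of Section \ref{ssG} and bound it from above.

\subsection{The $b$-symbol metric and the weight hierarchy}
\begin{theorem}\label{hier}
Let $C$ be a constacyclic $[n,k]_q$ code, let $1\le b\le k$, and put $\dd_0(C)=0$. Then
\[
 d_b(C)\ge\min_{\sigma\in\Z}\ \max_{0\le r\le k}\{\dd_r(C)+\sigma(b-r)\}\ge\dd_b(C).
\]
In particular, for $0\le i\le b\le j\le k$ with $i<j$,
\begin{equation}\label{chord}
 d_b(C)\ge\frac{(j-b)\dd_i(C)+(b-i)\dd_j(C)}{j-i}.
\end{equation}
\end{theorem}
\begin{proof}
Let $c\in C$ have $w_b(c)=d_b(C)$. We first recall from \cite{SZH} why $w_r(c)\ge\dd_r(C)$ for $1\le r\le k$. This is clear if $w_r(c)=n$. Otherwise $c$ has $r$ consecutive zeros followed by a nonzero entry. Then $r$ consecutive shifts of $c$ contain a nonsingular triangular submatrix, so they span an $r$-dimensional subcode. Its support has size $w_r(c)$.

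Let $a_1,a_2,\ldots$ be the distances from each nonzero position of $c$ to the next one around the cycle. Then $w_r(c)=\sum_l\min\{a_l,r\}$, where $w_0(c)=0$. With $\sigma=|\{l:a_l\ge b\}|$, a termwise comparison gives
\[
 \dd_r(C)\le w_r(c)\le w_b(c)+\sigma(r-b)\qquad(0\le r\le k).
\]
This is the first claim. Eliminating $\sigma$ between $r=i$ and $r=j$ gives (\ref{chord}).
\end{proof}

The case $(i,b,j)=(1,2,k)$ contains the result of Chen, Lin and Liu \cite{CLL} that $d_2\ge d_1+3$ when $k>1$ and $n-d_1\ge2k-1$.

\begin{example}
The hierarchy of the binary $[23,12]$ Golay code begins with $7,11,13,14,15,17$. Taking $(i,j)=(3,6)$ gives $d_4\ge15>\dd_4$ and $d_5\ge16>\dd_5$. Both bounds are exact, by the Singleton Bound $d_b\le n-k+b$.

For a binary cyclic Hamming code of length $2^m-1$, the terms $r=1$ and $r=k$ give $d_b\ge\min\{2b+1,b+m\}$ (compare \cite{YBS}). At $b=m-1$ this is $2m-1$, whereas $\dd_{m-1}=m+O(\log m)$ by \cite{Wei}. So the gain over $\dd_b(C)$ is unbounded.
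\end{example}

\subsection{Codes close to the Plotkin Bound}\label{ssP}
We now show that $E\le1$ when $\Delta/n$ is small. One lemma deals with the small factors of $h$ and another with the large ones.

\begin{lemma}\label{small}
If $\Delta\le(q-1)n/Q^2$, then $\deg h_0\le2b$ and $X\le0$ on $C_{h_0}\setminus\{0\}$.
\end{lemma}
\begin{proof}
By Lemma \ref{basic}(b), no divisor $e$ with $(q-1)n_e<Q^2$ is positive. This covers every divisor of degree at most $2b$, so it suffices to exclude $\deg h_0>2b$.

Suppose first that $h_0$ is a product of two coprime nonconstant polynomials. One of them has degree greater than $b$, so it has a divisor $e$ with $b\le\deg e<2b$. Let $e'$ be an irreducible factor of the other. Lemma \ref{basic}(c) gives $\Delta\ge n/(|e|-1)>qn/Q^2$, a contradiction.

So $h_0$ is a power of an irreducible $p$ of degree $\delta\le b$. Let $i$ be least with $i\delta>2b$, and put $e=p^i$. Some power of $q$ lies between $i$ and $q(i-1)$, so
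\[
 n_e\le q(i-1)[\delta]\le 2qb[\delta]/\delta\le2q[b].
\]
Thus $(q-1)n_e<Q^2$, and $e$ is not positive. However, some nonzero $c\in C_e$ begins with $i\delta-1$ zeros, and so $z(c)\ge(i\delta-b)n/n_e$. We have $Q(i\delta-b)>q(i-1)[\delta]$. For $\delta=b$ this follows from $q[b]<2Q$. For $\delta<b$ it follows from $Q(i\delta-b)>Qi\delta/2\ge i\delta q^\delta$. Hence $X(c)>0$, a contradiction.
\end{proof}

\begin{lemma}\label{uniform}
Let $t\ge4$ and $\Delta\le(q-1)n/\sqrt{2v}$. Let $p$ be a large factor with $p^2\nmid h$. Then
\[
 X(c+c')=-\frac{X(c')}{|p|-1}\qquad\text{for all } c\in C_p\setminus\{0\},\ c'\in C_{h/p}.
\]
\end{lemma}
\begin{proof}
We may assume that $n=n_h$. Put $P=|p|$. By Lemma \ref{basic}(a), it suffices to show that $X$ is constant on each \emph{fibre} $(C_p\setminus\{0\})+c'$.

Write $R=\F_P\times\F_q[x]/(h/p)$, and put $U=\F_P^*\times\{1\}$ and $J=[U:U\cap H]$. The group $U$ acts regularly on each fibre and fixes $C_{h/p}$ pointwise. Let $\mu^\perp$ and $X^\perp$ be obtained from $\mu$ and $X$ by subtracting their averages over $U$-orbits. By (\ref{fourier}) and Parseval's identity, $\sum_cX^\perp(c)^2=v\|\mu^\perp\|^2$, where $\|\mu^\perp\|^2=\sum_y\mu^\perp(y)^2$.

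On the fibre of $c'$, the function $\Delta-X$ is nonnegative and has mean $A(c')=\Delta+X(c')/(P-1)$. It is constant on each of the $J$ orbits of $U\cap H$. So it is at most $JA(c')$, and its variance is at most $(J-1)A(c')^2$. Therefore
\begin{equation}\label{var}
 v\|\mu^\perp\|^2\le(P-1)(J-1)\sum_{c'}A(c')^2,
\end{equation}
where the sum is over the fibres on which $X$ is not constant. The derivation of (\ref{var}) uses neither $b\mid k$ nor the hypotheses on $t$ and $\Delta$.

\emph{The fibre of $0$.} Suppose that $X$ is not constant on $C_p\setminus\{0\}$. Parts (d) and (b) of Lemma \ref{basic} give $\Delta>(q-1)n/P$, so $P>Q^2$. Apply (\ref{var}) to the reduced code of $C_p$. For that code $v=P$ and $|H|=(P-1)/J$, and the values of $\mu$ on the $J$ cosets of $H$ are integers that are not all equal. Hence $\|\mu^\perp\|^2\ge|H|(J-1)/J$, and (\ref{var}) gives $A(0)\ge\sqrt P/J$. In terms of $C$, this implies
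\[
 \frac\Delta n\ge\frac{(q-1)(\sqrt P-[b])}{P-1}.
\]
The concave function $y-[b]-3y^2/(4\sqrt v)$ is nonnegative at $y=Q$ and at $y=\sqrt v$, because $\sqrt v\ge Q^2$. So it is nonnegative at $y=\sqrt P$. We obtain $\Delta/n\ge3(q-1)/(4\sqrt v)$, contrary to the hypothesis.

\emph{The other fibres.} Let $h\ne p$, so that $\Delta>0$ by Lemma \ref{basic}(c). There are fewer than $v/P$ words $c'\ne0$, and each has $A(c')\le\Delta P/(P-1)$. Also $J\le|R^*|/|H|\le(P-1)v/(P|H|)$. Since $|H|=(q-1)n$, inequality (\ref{var}) gives
\[
 \|\mu^\perp\|^2<v\Delta^2/|H|\le|H|/2 .
\]
Suppose that $\mu(y)\ne\mu(y')$ for some $y,y'$ in one $U$-orbit. These elements are nonzero and have the same stabilizer $S$ in $H$, and $S\cap\F_q^*=\{1\}$. The set $\{g\in H:gy\in W\}$ has $(q-1)\mu(y)$ elements and is a union of cosets of $S\F_q^*$. Thus $|S|$ divides $\mu(y)$, and likewise $\mu(y')$. It follows that $|\mu^\perp(y)-\mu^\perp(y')|\ge|S|$. The two orbits $Hy$ and $Hy'$ then contribute at least $(|H|/|S|)\,|S|^2/2\ge|H|/2$ to $\|\mu^\perp\|^2$, which is impossible. So $\mu^\perp=0$, and hence $X^\perp=0$.
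\end{proof}

The next lemma evaluates the Griesmer sum in the case that will produce the counterexamples. For an integer $y$, let $\overline y$ be its representative modulo $Q-1$ in $\{1,\ldots,Q-1\}$.

\begin{lemma}\label{digits}
Let $P_j=q^{m_j}$, where $m_1,m_2>b$ and $m_1+m_2=k$. Suppose that $\Delta=\gamma$ and $L=\gamma(P_1-1)(P_2-1)$ for a positive integer $\gamma$. Then
\[
 E\le\frac{\overline{\gamma P_1}+\overline{\gamma P_2}-2\overline\gamma}{Q-1}<2 .
\]
The first inequality is an equality if $\gamma<Q$ and $|m_1-m_2|\ge b$. If $\gcd(b,Q-1)=1$, then $E\le0$.
\end{lemma}
\begin{proof}
We have $Qd=\gamma(v-P_1-P_2)$. With $\Phi_j(\gamma)=\sum_{i=1}^t\lfloor\gamma P_j/Q^i\rfloor$, this gives
\[
 E=\frac{\gamma(P_1+P_2-2)}{Q-1}-\sum_{i=1}^t\left\lfloor\frac{\gamma(P_1+P_2)}{Q^i}\right\rfloor
 \le\sum_{j=1}^2\left(\frac{\gamma(P_j-1)}{Q-1}-\Phi_j(\gamma)\right).
\]
Let $\gamma<Q$. The nonzero base-$q$ digits of $\gamma P_j$ lie in $b$ consecutive places. So its base-$Q$ digit sum is at most $Q-1$, and therefore equals $\overline{\gamma P_j}$. Hence $\Phi_j(\gamma)=(\gamma P_j-\overline{\gamma P_j})/(Q-1)$, which gives the bound. If $|m_1-m_2|\ge b$, the digits of $\gamma P_1$ and $\gamma P_2$ occupy disjoint places, and equality holds. For arbitrary $\gamma$, note that $\Phi_j$ is superadditive and $\Phi_j(Q-1)=P_j-1$. So each summand on the right is at most its value at $\overline\gamma$.

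Now let $\gcd(b,Q-1)=1$. Put $s=\gcd(b,m_1)=\gcd(b,m_2)$ and $K=(Q-1)/(q^s-1)$. Since $K\equiv b/s\pmod{q^s-1}$, the number $K$ is coprime to $q^s-1=\gcd(Q-1,P_j-1)$, and hence to $P_j-1$. As $K\mid L$, we get $K\mid\gamma$. Thus $\overline{\gamma P_j}=\overline\gamma$ for $j=1,2$.
\end{proof}

\begin{proposition}\label{structure}
Let $t\ge4$ and suppose that
\begin{equation}\label{close}
 \Delta\le n\sqrt{\frac{q-1}{2v}}\qquad\text{and}\qquad\Delta\le Lv^{-2/3}.
\end{equation}
Then $E\le1$. If $E=1$, then $h$ is a product of two distinct large factors and $\gcd(b,Q-1)>1$.
\end{proposition}
\begin{proof}
Lemmas \ref{small} and \ref{uniform} apply. Since $\deg h_0\le2b<k$, there is a large factor. Parts (f) and (c) of Lemma \ref{basic} exclude three situations:
\begin{itemize}
\item a repeated large factor, which gives $\Delta>(q-1)n/\sqrt v$;
\item three distinct large factors, of which the two smallest give $\Delta>Lv^{-2/3}$;
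\item two distinct large factors and a small one, where the smaller large factor $p$ has $|p|\le\sqrt{v/q}$ and gives $\Delta>n\sqrt{q/v}$.
\end{itemize}
Three cases remain, in which $p,p_1,p_2$ denote large factors.

\emph{Case $h=p$.} By Lemma \ref{uniform}, $a=L/(v-1)=-\Delta$ is an integer. Then $d=aQ^{t-1}$ and $G(d)=n$.

\emph{Case $h=ph_0$ with $h_0\ne1$.} Put $P=|p|$. By Lemma \ref{basic}(a), some $c'\in C_{h_0}$ has $X(c')=-n$. By Lemma \ref{uniform}, $a=n/(P-1)$ is then a value of $X$ at a nonzero word. So $a$ is an integer, and $d\le w-a$ with $w=aP(Q-1)/Q$. Hence
\[
 G(d)\le G(w)-a-\lfloor a/Q\rfloor .
\]
We have $\sum_{i<t}w/Q^i<aP$, and $w/Q^i$ is an integer whenever $(i+1)b\le\deg p$.

If $\deg h_0\le b$, at most one term of $G(w)$ is rounded. Then $G(w)\le aP$, and $G(d)\le n$.

If $b<\deg h_0\le2b$, at most two terms are rounded, so $G(w)\le aP+1$. Now some nonzero $c''\in C_{h_0}$ has $z(c'')>0$. By Lemma \ref{uniform}, $P-1$ divides $X(c'')$, and so it divides $Qz(c'')=X(c'')+n$. Thus $z(c'')\ge P-1$. Since $X(c'')\le0$, we get $a\ge Q$, and again $G(d)\le n$.

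\emph{Case $h=p_1p_2$.} By Lemma \ref{uniform}, $X=-L/(|p_j|-1)$ on $C_{p_j}\setminus\{0\}$, and $X=L/((|p_1|-1)(|p_2|-1))$ on all other nonzero words. Lemma \ref{digits} finishes the proof.
\end{proof}

\subsection{Griesmer Bound}
It remains to derive (\ref{close}) from $E\ge2$. The first step is a lower bound on $d$. It applies the concatenation of \cite{LEGLO} to a shortened code; see \cite{BLP} for related bounds on additive codes.

\begin{lemma}\label{short}
Let $0\le j\le k-2b$ and $u=k-2b-j$. Then
\begin{align}
 n&\ge j+\kappa+d+\frac1{[b]}\sum_{i=1}^u\left\lceil\frac d{q^i}\right\rceil,\label{s1}\\
 d&>(q-1)q^u\bigl(u+[b](E+j+\kappa+1-t)\bigr).\label{s2}
\end{align}
\end{lemma}
\begin{proof}
The words vanishing in the first $b+j$ positions form a subcode of dimension $u+b$. Encode each of their windows with the simplex code of length $[b]$ and dimension $b$. The resulting code has length $[b]n$ and Hamming distance at least $q^{b-1}d$. A window with $l$ prescribed zeros gives at least $[l]$ identically zero coordinates, so there are at least $[b](j+\kappa)$ such coordinates. Delete them. The Griesmer Bound \cite{Gri,SS} then reads
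\[
 [b](n-j-\kappa)\ge\sum_{i=0}^{u+b-1}\left\lceil\frac{q^{b-1}d}{q^i}\right\rceil,
\]
which is (\ref{s1}).

Put $\theta_i=\lceil d/q^i\rceil-d/q^i$ and $\Theta=\sum_{i=1}^{t-1}\theta_{bi}$. Since $G(d)<Qd/(Q-1)+\Theta$, inequality (\ref{s1}) gives
\[
 E<\frac{d}{q^u(Q-1)}-j-\kappa+\Theta-\frac1{[b]}\sum_{i=1}^u\theta_i .
\]
The integer $q\theta_{i+1}-\theta_i$ is at most $q-1$, so $1-\theta_i\le q(1-\theta_{i+1})$. Summing over blocks of $b$ indices, we get
\[
 u-\sum_{i=1}^u\theta_i\le\sum_{i=1}^{(t-1)b}(1-\theta_i)\le[b](t-1-\Theta).
\]
The last two displays give (\ref{s2}).
\end{proof}

For $b=2$ and $E=2$, Lemma \ref{short} alone is too weak to give (\ref{close}). The next lemma uses the constacyclic structure to show that $n$ is at least of the order of $v/Q$.

\begin{lemma}\label{dense}
If $t\ge5$ and $n\ge D\sqrt{3[b]v}$, then $\displaystyle\frac Lv\ge\rho_q:=\frac{q+4}{2q+5}$.
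\end{lemma}
\begin{proof}
Passing to the reduced code preserves $D/n$ and does not increase $L$, so we assume that $n=n_h$. Put $\rho=L/v$. By (\ref{DE}) and $v\ge Q^5$ we have $\Delta\le(q-1)n/Q^2$, so Lemma \ref{small} applies. By parts (a) and (e) of Lemma \ref{basic},
\begin{equation}\label{m2}
 \sum_{c\in C}X(c)^2=Q\sum_{c\in C}z(c)X(c)\ge\kappa vL .
\end{equation}
For $c\ne0$, let $e(c)$ be the divisor of $h$ that generates the annihilator of $c$. Let $\mathcal A$ be the set of $c\ne0$ for which $e(c)$ is positive, and let $\mathcal B$ be the set of the other nonzero words.

\emph{The sum over $\mathcal B$.} If $c\in\mathcal B$, then by parts (c) and (f) of Lemma \ref{basic}, $e(c)$ divides $h_0$ or is a large factor. On $C_{h_0}\setminus\{0\}$ we have $-n\le X\le0$ and $\sum X\ge-L$, so $\sum X^2\le nL=L^2/(Q-1)$. A large factor $p$ that is not positive contributes $L^2/(|p|-1)$, by Lemma \ref{basic}(d). Hence
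\[
 \sum_{c\in\mathcal B}X(c)^2\le\eta L^2,
\]
where $\eta$ is the sum of $1/(|p|-1)$ over the distinct large factors, plus $1/(Q-1)$ if $h_0\ne1$.

The sum $\eta$ has at most $t$ terms, and each is at most $1/(q+1)$. By Lemma \ref{basic}(c), the product of any two of them is at most $\Delta/L\le D/n\le q^{-t}/3$. The square of every term except the largest is then also at most $q^{-t}/3$. As $t^2(q+1)^2\le9q^t$ for $t\ge5$, we get
\[
 \eta^2\le\frac1{(q+1)^2}+\frac{t^2}{3q^t}\le\frac4{(q+1)^2}.
\]

\emph{The sum over $\mathcal A$.} Suppose that $\mathcal A\neq\emptyset$, so that $\Delta>0$. Let $c\in\mathcal A$ and $e=e(c)$. Then $\deg e>b$, and the orbit $Hc$ has $(q-1)n_e$ words. The nonnegative function $\Delta-X$ has sum $\Delta(|e|-1)+L$ on $C_e\setminus\{0\}$. By Lemma \ref{basic}(b),
\[
 \Delta-X(c)\le\frac{\Delta|e|+L}{(q-1)n_e}\le\frac{\Delta(v/n+Q-1)}{q-1}=[b]\Bigl(1+\frac1\rho\Bigr)\Delta=:B .
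\]
So $-B\le X\le\Delta$ on $\mathcal A$, which gives $X^2\le B\Delta-(B-\Delta)X$ there. Also $\sum_{\mathcal A}X=-L-\sum_{\mathcal B}X\ge-L$. Using (\ref{mass}), (\ref{DE}) and the hypothesis, we obtain
\[
 \sum_{c\in\mathcal A}X(c)^2\le B\bigl(\Delta(v-1)+L\bigr)\le\Bigl(1+\frac1\rho\Bigr)[b]v(Q-1)^2D^2\le\Bigl(1+\frac1\rho\Bigr)\frac{L^2}3 .
\]
The final bound also holds if $\mathcal A$ is empty.

Insert both estimates and $X(0)^2=L^2$ into (\ref{m2}). This gives $\kappa\le\rho(\eta+4/3)+1/3$. The lemma follows from $\kappa\ge(q+3)/(q+1)$ and $\eta\le2/(q+1)$.
\end{proof}

\begin{theorem}[$b$-symbol Griesmer Bound for constacyclic codes]\label{main}
Let $b\ge2$ and $t\ge1$. Every constacyclic $[n,tb]_q$ code $C$ satisfies
\[
 n\ge\sum_{i=0}^{t-1}\left\lceil\frac{d_b(C)}{q^{bi}}\right\rceil-1 .
\]
\end{theorem}
\begin{proof}
The case $t=1$ is trivial. Let $t\ge2$ and suppose that $E\ge2$. By (\ref{DE}) we have $t\ge4$, $D<t-3$ and $\Delta<(t-3)(Q-1)$. We verify (\ref{close}), which contradicts Proposition \ref{structure}. For $q=2$ we shall use (\ref{s2}) with $j=0$, namely
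\begin{equation}\label{bin}
 d>Q^{t-2}\bigl((t-4)b+(6-t)(Q-1)\bigr).
\end{equation}

\emph{Let $t=4$.} By (\ref{s1}) with $j=0$, we have $n\ge1+d+d/Q+d/Q^2$. If $d\le Q^3$, this gives $E<2$. Hence $n\ge d>Q^3$. Since $\Delta<Q-1$, the second inequality of (\ref{close}) holds, and so does the first if $q\ge3$. If $q=2$, then (\ref{bin}) gives $n>2Q^2(Q-1)$, and the first inequality holds again.

\emph{Let $t\ge5$.} We claim that
\begin{equation}\label{claim}
 d\ge(t-3)\sqrt{3[b]v}.
\end{equation}
For $b\ge3$, take $j=t-3$ in (\ref{s2}). Then $d>\kappa(Q-1)q^u$ and $q^{2u}=vq^{j(b-2)}/Q$, so
\[
 \frac{d^2}{[b]v}>\kappa^2(q-1)\Bigl(1-\frac1Q\Bigr)q^j\ge3j^2 .
\]
The last step uses $\kappa>2$, $Q\ge8$ and $2^j\ge8j^2/9$ if $q=2$. It uses $Q\ge27$ and $q^j\ge9j^2/4$ if $q\ge3$.

For $b=2$, take $j=t-4-i$ in (\ref{s2}), which gives
\[
 d>(q-1)q^i(t+2-iq)\sqrt v .
\]
Choose $i=0$ if $q\ge7$. Choose $i=1$ if $3\le q\le5$ or $(q,t)=(2,5)$. Choose $i=2$ if $q=2$ and $t\ge6$. In each case the coefficient of $\sqrt v$ is at least $(t-3)\sqrt{3(q+1)}$. This proves (\ref{claim}).

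Lemma \ref{dense} now gives $L\ge\rho_qv$. The two inequalities of (\ref{close}) therefore follow, respectively, from
\[
 \frac{(t-3)(Q-1)^2}{Q^{t/2}}\le\rho_q\sqrt{\frac{q-1}2}
 \qquad\text{and}\qquad
 \frac{(t-3)(Q-1)}{Q^{t/3}}\le\rho_q .
\]
Both left-hand sides decrease with $t\ge5$. If $q\ge3$, then $Q\ge9$, and they are less than $0.53$ and $0.42$. The right-hand sides exceed $0.6$ and $0.5$.

If $q=2$, then $\rho_q=2/3$. The second left-hand side is less than $0.6$. For $t\ge6$, the first is at most $27/64<\sqrt2/3$. For $t=5$, the first inequality of (\ref{close}) follows directly from (\ref{bin}), which gives $n>Q^3(Q+1)$ and so
\[
 \frac\Delta n<\frac{2(Q-1)}{Q^3(Q+1)}\le\frac1{\sqrt{2Q^5}} .\qedhere
\]
\end{proof}

For large $t$, the same lemmas show where the conjecture can fail.

\begin{theorem}\label{larget}
For every $q$ and $b\ge2$ there is a number $t_0(q,b)$ with the following property. If $t\ge t_0$ and a constacyclic $[n,tb]_q$ code violates {\rm(\ref{conj})}, then $\gcd(b,q^b-1)>1$, and the check polynomial of the code is a product of two distinct irreducible polynomials of degrees greater than $b$.
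\end{theorem}
\begin{proof}
Fix $q$ and $b$, and let $E\ge1$, so that $D<t$. With $j=t-6$, inequality (\ref{s2}) gives
\[
 d>(q-1)(u-4[b])q^u,\qquad u=(b-1)t-2b+6 .
\]
For $b\ge3$, the ratio $q^u/\sqrt v$ grows exponentially in $t$. For $b=2$ we get $d>(q-1)q^2(t-O(1))\sqrt v$, and $(q-1)q^2>\sqrt{3(q+1)}$. In both cases $n\ge t\sqrt{3[b]v}$ for large $t$. Lemma \ref{dense} then gives $L>v/2$, while $\Delta<tQ$. So (\ref{close}) holds for large $t$, and Proposition \ref{structure} applies. Finally, the check polynomial is the reciprocal of $h$ up to a scalar.
\end{proof}

\subsection{Cyclic codes attaining the bound}
Zhu and Shi \cite{ZS} showed that an irreducible cyclic code has constant $b$-symbol weight if the nonzero elements of $W$ are equally distributed among the relevant cyclotomic classes. We use the same condition for two factors. Geometrically, the windows then cover the complement of two complementary subspaces evenly, which is a configuration of Solomon and Stiffler \cite{SS}.

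\begin{lemma}\label{equi}
Let $h=p_1p_2$ with distinct large factors, and let $n=n_h$. Suppose that every coset of $H$ in $R^*$ contains exactly $\gamma$ monic polynomials of degree less than $b$. Then $\Delta=\gamma$ and $L=\gamma(|p_1|-1)(|p_2|-1)$.
\end{lemma}
\begin{proof}
All nonzero elements of $W$ are units. For a unit $y$, the value $\mu(y)$ is the number of monic elements of $W$ in $yH$. So $\mu$ equals $\gamma$ on $R^*$ and $0$ elsewhere, and $L=\gamma|R^*|$. By (\ref{fourier}), $X(c)$ is $\gamma$ times a product of two factors. The $j$-th factor is $-1$ if the component of $c$ in $C_{p_j}$ is nonzero, and $|p_j|-1$ otherwise. Hence $\Delta=\gamma$.
\end{proof}

\begin{example}\label{ex}
Let $q=3$, $b=2$ and
\[
 h=(x^3-x^2-x-1)(x^5-x-1).
\]
The two factors are irreducible, of orders $13$ and $121$. So $h$ defines a cyclic $[1573,8]$ code $C$. The group $H$ has order $3146=|R^*|/2$ and is the kernel of the norm $R^*\to\F_3^*$. The norm of $x-a$ is $h(a)$, and $h(1)=h(-1)=-1$. Thus $1$ and $x$ lie in $H$, while $x+1$ and $x-1$ do not. Lemma \ref{equi} gives $\Delta=2$, and so $d_2(C)=(8\cdot1573-2)/9=1398$. But
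\[
 G(1398)=1398+156+18+2=1574=n+1 .
\]
\end{example}

For infinite families we need a standard consequence of Weil's bound.

\begin{lemma}\label{weil}
Fix $q$, an integer $N\ge1$ and a finite set $\mathcal S$ of monic irreducible polynomials in $\F_q[x]$ other than $x$. Let $P$ be a sufficiently large power of $q$ with $N\mid P-1$. For each $f\in\mathcal S$, prescribe a coset of the $N$-th powers in $\F_P^*$. Then there is an $\alpha\in\F_P^*$ of order $(P-1)/N$ such that every $f(\alpha)$ lies in its prescribed coset.
\end{lemma}
\begin{proof}
We count the primitive elements $\omega$ for which $\alpha=\omega^N$ works. By Vinogradov's formula, the indicator function of the primitive elements is a positive multiple of $\sum_\chi a_\chi\chi$. Here $\chi$ runs over the multiplicative characters, the trivial character has coefficient $1$, and $\sum|a_\chi|$ is the number of squarefree divisors of $P-1$, which is $P^{o(1)}$. Expanding the coset conditions in characters $\chi_f$ of order dividing $N$ leads to the sums
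\[
 \sum_{\omega}\chi(\omega)\prod_{f\in\mathcal S}\chi_f(f(\omega^N)).
\]
If all the characters are trivial, the sum is $P-O(1)$. Weil's bound \cite[Theorem 5.41]{LN} states that $|\sum_{y\in\F_P}\lambda(F(y))|\le(r-1)\sqrt P$ if $\lambda$ has order $m>1$ and the monic polynomial $F$ has $r$ distinct roots and is not an $m$-th power. The polynomials $x$ and $f(x^N)$ are separable and pairwise coprime. Writing all the characters as powers of one generator $\lambda$, we see that every other sum is $O(\sqrt P)$. So the count is positive for large $P$.
\end{proof}

\begin{theorem}\label{counter}
Suppose that {\rm(i)} $\gcd(b,q-1)>1$, or {\rm(ii)} $q=2$ and $18\mid b$. Then for all sufficiently large $t$ there is a cyclic $[n,tb]_q$ code $C$ with $n=G(d_b(C))-1$.
\end{theorem}
\begin{proof}
In case (i), let $s=1$ and let $\ell$ be a prime dividing $\gcd(b,q-1)$. In case (ii), let $s=2$ and $\ell=3$. In both cases $\ell\mid q^s-1$ and $s\ell\mid b$. Put $M=\ell(q^s-1)$. Since $q^{sj}\equiv1+j(q^s-1)\pmod M$, the number $M$ divides $q^{sj}-1$ exactly when $\ell\mid j$. In particular, $\gamma=(Q-1)/M$ is an integer.

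\emph{The code.} Let $k=tb$ be large. By inclusion--exclusion, there is an integer $r$ between $k/(4s)$ and $k/(3s)$ that is coprime to $k(q^s-1)$. Put $m_2=sr$, $m_1=k-m_2$ and $P_j=q^{m_j}$. Then
\[
 m_2>b,\qquad m_1-m_2\ge b,\qquad\gcd(m_1,m_2)=s,\qquad M\nmid P_j-1\quad(j=1,2).
\]
Let $\alpha_1\in\F_{P_1}$ have order $(P_1-1)/\ell$, and let $\alpha_2\in\F_{P_2}$ have order $(P_2-1)/(q^s-1)$. The second order is congruent to $r$ modulo $q^s-1$. So it is coprime to $q^s-1$, and hence to the first order.

For large $k$, the minimal polynomial $p_j$ of $\alpha_j$ has degree $m_j$. Take $h=p_1p_2$. In $R=\F_{P_1}\times\F_{P_2}$, the element $x$ generates $\langle\alpha_1\rangle\times\langle\alpha_2\rangle$, which meets $\F_q^*$ trivially. We obtain a cyclic code of length $n=n_h=(P_1-1)(P_2-1)/M$. The group $\Gamma=R^*/H$ does not depend on the choice of $\alpha_1,\alpha_2$. It is isomorphic to $\Z_\ell$ in case (i) and to $\Z_3^2$ in case (ii), and $[b]/|\Gamma|=\gamma$.

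\emph{A balanced map.} We construct a map $\varphi$ from the monic polynomials of degree less than $b$ to $\Gamma$ that sends products to products, sends $x$ to the identity, and takes all values equally often.

In case (i), let $\omega$ be a primitive element of $\F_Q$. The element $\omega^\ell$ has order at least $[b]$, so it has degree $b$ over $\F_q$. The values $f(\omega^\ell)$ therefore represent each class of $\F_Q^*/\F_q^*$ once. Since $\ell\mid[b]$, the group $\F_q^*$ consists of $\ell$-th powers. Let $\varphi(f)$ be the class of $f(\omega^\ell)$ modulo $\ell$-th powers.

In case (ii), let $\pi_1,\pi_2$ be the two binary irreducible polynomials of order $21$. They have degree $6$, and $x$ is a cube modulo each. Choose surjective homomorphisms $\chi_j:(\F_2[x]/(\pi_j))^*\to\Z_3$. For $f=\pi_1^i\pi_2^jf_0$ with $f_0$ coprime to $\pi_1\pi_2$, put
\[
 \varphi(f)=(\chi_1(f_0)+j,\ \chi_2(f_0)).
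\]
Write $b=6\beta$, so that $3\mid\beta$. For fixed $i,j$ with $i+j\le\beta-2$, the polynomial $f_0$ is equally distributed over the units modulo $\pi_1\pi_2$, so $\varphi(f)$ is equally distributed. For $i+j=\beta-1$, the polynomial $f_0$ runs over all nonzero polynomials of degree less than $6$, and $j$ runs independently over $0,\ldots,\beta-1$. So $\varphi(f)$ is equally distributed here too.

\emph{Conclusion.} By Lemma \ref{weil}, we can choose $\alpha_1$ and $\alpha_2$ so that every monic irreducible $f\ne x$ of degree less than $b$ has class $\varphi(f)$ in $\Gamma$. The same then holds for every monic $f$ of degree less than $b$. Lemmas \ref{equi} and \ref{digits} give
\[
 E=\frac{\overline{\gamma P_1}+\overline{\gamma P_2}-2\gamma}{Q-1}<2 .
\]
Each $\overline{\gamma P_j}$ is a positive multiple of $\gamma$, and it differs from $\gamma$ because $M\nmid P_j-1$. Hence $E=1$.
\end{proof}

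\begin{remark}
Theorem \ref{counter} covers every field, since one may take $b=q-1$ when $q>2$. If $b$ is a prime power, then $\gcd(b,q^b-1)=1$ is equivalent to $\gcd(b,q-1)=1$. For such $b$ and all sufficiently large $t$, Theorems \ref{larget} and \ref{counter} show that (\ref{conj}) holds for all cyclic codes if and only if $\gcd(b,q-1)=1$. For $b=2$ this means that $q$ is even.
\end{remark}

\section{Conclusions and open problems}
For constacyclic codes, we have replaced the bound $d_b(C)\ge\dd_b(C)$ by one that uses the whole weight hierarchy (Theorem \ref{hier}). For dimensions divisible by $b$, we have shown that the conjectured $b$-symbol Griesmer Bound is false, and that the largest amount by which it can fail is exactly one (Theorems \ref{main} and \ref{counter}).

We have not determined all triples $(q,b,t)$ for which (\ref{conj}) fails. It holds for $t\le2$ and can fail for $t=4$, and we do not know whether it can fail for $t=3$. For large $t$, the undecided pairs $(q,b)$ are those with $\gcd(b,q^b-1)>1$ that are not covered by Theorem \ref{counter}. It would also be of interest to find the least possible $t_0(q,b)$ in Theorem \ref{larget}.

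\begin{thebibliography}{99}
\bibitem{BLP} S. Ball, M. Lavrauw and T. Popatia, Griesmer type bounds for additive codes over finite fields, integral and fractional MDS codes, \emph{Des. Codes Cryptogr.} 93 (2025).
\bibitem{CB} Y. Cassuto and M. Blaum, Codes for symbol-pair read channels, \emph{IEEE Trans. Inform. Theory} 57 (2011), 8011--8020.
\bibitem{CLL} B. Chen, L. Lin and H. Liu, Constacyclic symbol-pair codes: lower bounds and optimal constructions, arXiv:1605.03460.
\bibitem{Gri} J. H. Griesmer, A bound for error-correcting codes, \emph{IBM J. Res. Develop.} 4 (1960), 532--542.
\bibitem{HKM} T. Helleseth, T. Kl{\o}ve and J. Mykkeltveit, The weight distribution of irreducible cyclic codes with block lengths $n_1((q^l-1)/N)$, \emph{Discrete Math.} 18 (1977), 179--211.
\bibitem{Kurz} S. Kurz, Linear codes for $b$-symbol read channels attaining the Griesmer bound, arXiv:2507.07728.
\bibitem{LN} R. Lidl and H. Niederreiter, \emph{Finite Fields}, 2nd ed., Cambridge University Press, 1997.
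\bibitem{LEGLO} G. Luo, M. F. Ezerman, C. G\"uneri, S. Ling and F. \"Ozbudak, Griesmer bound and constructions of linear codes in $b$-symbol metric, arXiv:2401.04941.
\bibitem{SZH} M. Shi, H. Zhu and T. Helleseth, The connections among Hamming metric, $b$-symbol metric, and $r$-th generalized Hamming metric, arXiv:2109.13764.
\bibitem{SS} G. Solomon and J. J. Stiffler, Algebraically punctured cyclic codes, \emph{Inform. Control} 8 (1965), 170--179.
\bibitem{Wei} V. K. Wei, Generalized Hamming weights for linear codes, \emph{IEEE Trans. Inform. Theory} 37 (1991), 1412--1418.
\bibitem{YBS} E. Yaakobi, J. Bruck and P. H. Siegel, Constructions and decoding of cyclic codes over $b$-symbol read channels, \emph{IEEE Trans. Inform. Theory} 62 (2016), 1541--1551.
\bibitem{ZS} H. Zhu and M. Shi, The $b$-symbol weight distribution of irreducible cyclic codes and related consequences, arXiv:2203.11567.
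\end{thebibliography}
\end{document}
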